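# Block-size lower bounds for semidefinite relaxations of homogeneous polynomial optimization with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how well semidefinite programs with small blocks can bound the maximum of a form of fixed degree $d\ge3$ in $n$ variables, over spheres or intersections of co-centered ellipsoids. The programs may use arbitrary auxiliary variables, but they have polynomial size and their constraints do not depend on the objective. The following estimates hold up to polylogarithmic factors in $n$ and the number of ellipsoids. He, Li and Zhang approximated these problems within a factor $n^{(d-2)/2}$. We prove that, for every such feasible region, this is the smallest gap attainable with blocks of order linear in $n$. More generally, blocks of order $k$ leave a gap of at least $n^{(d-1)/2}k^{-1/2}$. For odd $d=2r+1$ and $k\ge n^r$ we prove the stronger bound $n^{3r/4}k^{-1/4}$. For Gaussian multi-linear functions over spheres, the resulting lower bound is attained in the mean for every $2\le k\le n^{\lceil d/2\rceil}$. No complexity assumption is used.

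**Keywords** Multi-linear form · Polynomial optimization · Semidefinite relaxation · Extended formulation

**Mathematics Subject Classification** 15A69 · 90C22 · 90C26

## 1 Introduction

Upper bounds for non-convex polynomial optimization usually come from convex relaxations, and the cost of a relaxation depends heavily on the order of its largest matrix. A program with many small semidefinite constraints is often practical when one with a single large constraint is not. This motivates, for example, the linear and second-order cone hierarchies of Ahmadi and Majumdar [1]. It is therefore natural to ask how much accuracy a given matrix order can buy.

For forms of degree $d$, He, Li and Zhang [9] introduced a tensor relaxation method. It loses a factor $n^{(d-2)/2}$ over spheres, and a further polylogarithmic factor over intersections of ellipsoids. Over spheres it needs only eigenvalue problems of order $n$. So [19] improved the factor to $(n/\log n)^{(d-2)/2}$, and He, Hu, Jiang and Li [8] obtained the same factor by sphere covering, again with matrices of order $O(n)$. Hsieh et al. [12] gave certificates of this quality for cubic forms. He, Li and Zhang left open whether their ratios are tight. The gaps established for sum-of-squares relaxations on random tensors have only half the exponent, namely $(d-2)/4$; see Bhattiprolu, Guruswami and Lee [5] and Hopkins et al. [10].

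A second line of work treats all relaxations of a given size at once. Lee, Raghavendra and Steurer [16] proved lower bounds on the total size of semidefinite relaxations of combinatorial problems, and much stronger bounds have appeared recently [15,18,21]. Averkov [2] showed that exact representations of sum-of-squares cones need large blocks. The closest work to ours is that of Fawzi [7] and Song and Parrilo [20], who approximate the unit-trace positive semidefinite matrices of order $n$ using blocks of order $1$ and $k$, respectively. By [20, Theorem 3], polynomially many such blocks enlarge the Gaussian width by a factor $\sqrt{n/k}$, up to logarithms. That bound concerns quadratic forms and gives no information for $k\ge n$.

Here we prove block-size bounds in every degree. They show that the exponent of He, Li and Zhang is optimal for polynomial-size relaxations with blocks of linear order. Our first bound carries the hypercontractivity idea of [7,20] over to tensors. In odd degree it stops being sharp at $k=n^{(d-1)/2}$, which for cubic forms is exactly the order used in [9]. The main technical contribution is a second-order construction that gives the sharp exponent for Gaussian tensors from that point up to $k=n^{(d+1)/2}$.

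## 2 Models, relaxations, and an outline of the results

Fix $d\ge3$ and put $r=\lfloor d/2\rfloor$. The letters $c,C$ denote positive constants that depend only on $d$. A tensor $M\in\mathbb R^{n_1\times\cdots\times n_d}$, with $n_1\le\cdots\le n_d$, defines $F(x^1,\dots,x^d)=\langle M,x^1\otimes\cdots\otimes x^d\rangle$. If $M$ is super-symmetric, it also defines $f(x)=F(x,\dots,x)$. The four models of [9] are

$$
\begin{array}{lll}
(A^1)&\max F(x^1,\dots,x^d)&\text{s.t. } \|x^j\|=1,\ j=1,\dots,d;\\
(A^2)&\max f(x)&\text{s.t. } \|x\|=1;\\
(B^1)&\max F(x^1,\dots,x^d)&\text{s.t. } x^j\in K_j,\ j=1,\dots,d;\\
(B^2)&\max f(x)&\text{s.t. } x\in K.
\end{array}
$$

Each of $K,K_j$ has the form $\{x:x^{\rm T}Q_ix\le1,\ i=1,\dots,m\}$ with $Q_i\succeq0$ and $\sum_iQ_i\succ0$. For the spherical models put $m=1$. After Sect. 3.1, all dimensions equal $n$.

A set $\mathcal C$ of tensors has *block order $k$ and size $N$* if

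$$\mathcal C=\{\pi(y):\mathcal A(y)\succeq0\},$$

where $\pi$ and $\mathcal A$ are affine, and $\mathcal A(y)$ is a symmetric block-diagonal matrix of order at most $N$ with blocks of order at most $k$. Linear equations on $y$ are free, since they can be eliminated.

Such a set is a *relaxation* of a model if it contains $x^1\otimes\cdots\otimes x^d$, respectively $x^{\otimes d}$, for every feasible solution. It may depend in any way on the constraints, but not on $M$. Let $v(M)$ be the maximum absolute value of the objective over the feasible region, and define

$$\bar v_{\mathcal C}(M)=\sup_{Z\in\mathcal C}\langle M,Z\rangle,\qquad \operatorname{gap}(\mathcal C)=\sup_{M\ne0}\frac{\bar v_{\mathcal C}(M)}{v(M)}.$$

In the polynomial models $M$ ranges over super-symmetric tensors. In the multi-linear models, and whenever $d$ is odd, $v(M)$ is the optimal value. An algorithm whose guarantee is proved against $\bar v_{\mathcal C}$ cannot certify a ratio better than $1/\operatorname{gap}(\mathcal C)$.

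Let $G$ be a tensor with independent standard normal entries. For $(A^1)$, the *mean gap* is $\mathsf E\,\bar v_{\mathcal C}(G)/\mathsf E\,v(G)$. It is at most the gap. Throughout,

$$D=n_1\cdots n_d,\qquad L=\log(8mND).$$

**Table 1** Smallest gap of a polynomial-size relaxation, up to powers of $L$

| Section | Model | Block order | Quantity | Value |
|---|---|---|---|---|
| 3.1 | $(A^1)$ | $2\le k\le n_{d-1}+1$ | gap | $\sqrt{n_1\cdots n_{d-1}/k}$ |
| 3.3, 4 | $(A^2),(B^1),(B^2)$ | $k=2n$ | gap | $n^{(d-2)/2}$ |
| 3.1, 5 | $(A^1)$ | $2\le k\le n^r$ | mean gap | $n^{(d-1)/2}k^{-1/2}$ |
| 3.2, 5 | $(A^1)$, $d$ odd | $n^r\le k\le n^{r+1}$ | mean gap | $n^{3r/4}k^{-1/4}$ |

Two consequences are worth noting. Second-order cones can be represented by blocks of order two, so polynomial-size linear and second-order cone relaxations have gap at least $n^{(d-1)/2-o(1)}$. Also, a polynomial-size relaxation with gap $n^{(d-2)/2-\epsilon}$ needs blocks of order $n^{1+4\epsilon-o(1)}$ when $d=3$, and $n^{1+2\epsilon-o(1)}$ when $d\ge4$.

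We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_q$ for the Gaussian $L^q$ norm. Three known facts are needed. The first is hypercontractivity [13]: a polynomial $h$ of degree at most $\ell$, with values in a Euclidean space, satisfies

$$\|h\|_q\le(q-1)^{\ell/2}\|h\|_2\qquad(q\ge2).\tag{1}$$

The second is that, in the model $(A^1)$,

$$c\sqrt{n_d}\le\mathsf E\,v(G)\le C\sqrt{n_d}.\tag{2}$$

For the lower bound, fix the first $d-1$ vectors. For the upper bound, take a $1/(2d)$-net of each sphere. The third fact is the iterated noncommutative Khintchine inequality.

**Lemma 1** *Let $M_{\alpha\beta}$, $1\le\alpha,\beta\le D$, be square matrices of order at most $N$. Suppose that $\sigma$ bounds*

$$\Big\|\sum M_{\alpha\beta}^{\rm T}M_{\alpha\beta}\Big\|_{\rm op}^{1/2},\quad \Big\|\sum M_{\alpha\beta}M_{\alpha\beta}^{\rm T}\Big\|_{\rm op}^{1/2},\quad \sum u_\alpha^{\rm T}M_{\alpha\beta}w_\beta,\quad \sum u_\beta^{\rm T}M_{\alpha\beta}w_\alpha$$

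*whenever $\sum\|u_\alpha\|^2=\sum\|w_\alpha\|^2=1$. Then*

$$\mathsf E\Big\|\sum(G_\alpha G_\beta-\delta_{\alpha\beta})M_{\alpha\beta}\Big\|_{\rm op}\le C\sigma\log(N+D).$$

*Proof* Put $Q(U,V)=\sum U_\alpha V_\beta M_{\alpha\beta}$. For independent standard Gaussians $U,V$, the bound $\mathsf E\|Q(U,V)\|_{\rm op}\le C\sigma\log(N+D)$ is [3, Theorem 2.4]. Let $G'$ be an independent copy of $G$, and take $U,V=(G\pm G')/\sqrt2$. Then $Q(G,G)-Q(G',G')=Q(U,V)+Q(V,U)$, and Jensen's inequality finishes the proof. □

If the $M_{\alpha\beta}$ share a block-diagonal structure, the hypothesis can be checked one block at a time.

## 3 Lower bounds with spherical constraints

### 3.1 Multi-linear functions of any degree

We begin with the relaxation to be matched. Divide the $d$ modes (the index positions) into two sets, so that tensors become matrices. Partition the rows into $s$ groups $I$ of at most $k-1$ rows each. Let $Z_I$ be the corresponding submatrix of $Z$, and $Z_{I,e}$ its column $e$.

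**Relaxation 1** Take all $Z$ for which there are symmetric matrices $W_I$ and numbers $\tau_e$ with

$$\begin{bmatrix}W_I&Z_{I,e}\\ Z_{I,e}^{\rm T}&\tau_e\end{bmatrix}\succeq0\ \text{ for all }I,e,\qquad \sum_I\operatorname{tr}W_I=\sum_e\tau_e=1.$$

If $Z=uw^{\rm T}$ with unit vectors $u,w$, we may take $W_I=u_Iu_I^{\rm T}$ and $\tau_e=w_e^2$. So this is a relaxation of $(A^1)$ with block order $k$ and size $2D$. The Cauchy–Schwarz inequality gives

$$\langle M,Z\rangle\le\sum_{I,e}\big(\tau_eM_{I,e}^{\rm T}W_IM_{I,e}\big)^{1/2}\le\sum_I\langle W_I,M_IM_I^{\rm T}\rangle^{1/2}\le\sqrt s\,\|M\|_{\rm op}.\tag{3}$$

Let mode $d-1$ alone index the rows. With one group, the value is $\|M\|_{\rm op}$, which is the bound behind Algorithm 1 of [9]. The matrix $M$ consists of $n_1\cdots n_{d-2}$ slices placed side by side, each of operator norm at most $v(M)$. For $2\le k\le n_{d-1}+1$ we can take $s\le4n_{d-1}/k$, and hence

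$$\operatorname{gap}\le2\sqrt{n_1\cdots n_{d-1}/k}.\tag{4}$$

We now turn to arbitrary relaxations. Let $g=(g^1,\dots,g^d)$ be standard Gaussian with $g^j\in\mathbb R^{n_j}$, independent of $G$. Put

$$\Gamma=g^1\otimes\cdots\otimes g^d,\qquad p(g)=\langle G,\Gamma\rangle .$$

We write $\mathsf E_g$ for expectation over $g$ alone, and all $L^q$ norms refer to $g$. Thus $\|p\|_2=\|G\|$. Call a set $\mathcal C$ of block order $k$ and size $N$ *$\eta$-admissible* if $0\in\mathcal C$ and $\operatorname{Prob}\{\Gamma\notin\mathcal C\}<\eta$.

The next lemma produces points of $\mathcal C$ from signed densities. It uses the determinant argument of Kiefer and Wolfowitz [14], and plays the role of the rescaling in [6].

**Lemma 2** *Let $\mathcal C$ be $\eta$-admissible. There are a tensor $Z_0$, an event $\mathcal E$ for $g$ of probability greater than $1-\eta$, and a block-diagonal matrix function $B(g)$, of order at most $N$ with blocks of order at most $k$, such that*

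$$0\preceq B\preceq2NI,\qquad \mathsf E_gB\preceq2I.$$

*Moreover, for every $\phi\in L^2$ with $\mathsf E_g\phi=0$,*

$$\mathsf E_g[\phi B]\succeq-I\quad\Longrightarrow\quad Z_0+\mathsf E_g[\phi\,1_{\mathcal E}\Gamma]\in\mathcal C.\tag{5}$$

*Proof* Let $\mathcal Y=\{y:\mathcal A(y)\succeq0,\ \|y\|\le\rho\}$. For large $\rho$ we have $0\in\pi(\mathcal Y)$, and $\mathcal E=\{\Gamma\in\pi(\mathcal Y)\}$ has probability greater than $1-\eta$. Let $y(g)$ be the point of least norm in $\mathcal Y$ with $\pi(y(g))=1_{\mathcal E}\Gamma$. This function is bounded and semialgebraic, hence measurable.

Restrict each block to the orthogonal complement of its common kernel over $\mathcal Y$. On the affine hull of $\mathcal Y$ this does not change the condition $\mathcal A(y)\succeq0$, and $\mathcal A$ is now positive definite somewhere on $\mathcal Y$.

Let $y_*$ maximize $\det\mathcal A$ on $\mathcal Y$. First-order optimality gives $\operatorname{tr}(\mathcal A(y_*)^{-1}\mathcal A(y))\le N$, so $\mathcal A(y)\preceq N\mathcal A(y_*)$ for $y\in\mathcal Y$. Set

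$$y_0=\tfrac12\big(y_*+\mathsf E_gy(g)\big),\qquad Z_0=\pi(y_0),\qquad B=\mathcal A(y_0)^{-1/2}\mathcal A(y(g))\mathcal A(y_0)^{-1/2}.$$

The bounds on $B$ follow. The point $y_0+\mathsf E_g[\phi\,(y(g)-y_0)]$ lies in the affine hull of $\mathcal Y$. Its matrix is congruent to $I+\mathsf E_g[\phi B]$, and its image under $\pi$ is the tensor in (5). □

Choose absolute constants $c_0,C_0>0$ such that $c_0D\le\|G\|^2\le C_0D$ with probability at least $3/4$. Call $G$ *regular* if this holds and $\langle G,Z_0\rangle\ge0$. By symmetry, $G$ is regular with probability at least $3/8$.

**Proposition 1** *There is $\eta_1>0$, depending only on $d$, such that every $\eta_1$-admissible set satisfies*

$$\mathsf E\,\bar v_{\mathcal C}(G)\ge cD\,(k+L)^{-1/2}L^{-d/2}.$$

*Proof* Fix a unit vector $u$ and let $h=u^{\rm T}Bu$. Since $0\le h\le2N$ and $\mathsf E_gh\le2$, we have $\|h\|_{L/(L-1)}\le2N^{1/L}\le2e$. Hölder's inequality and (1) give

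$$\|\mathsf E_g[h\Gamma]\|=\max_{\|M\|=1}\mathsf E_g\big[h\langle M,\Gamma\rangle\big]\le2eL^{d/2}.$$

So $u^{\rm T}\mathsf E_g[pB]u$ is a centered Gaussian with standard deviation at most $2eL^{d/2}$.

Take a $1/4$-net of the unit sphere in each block, with at most $N9^k$ points in all. The operator norm is at most twice the largest absolute value of the quadratic form on these points. By a union bound, with probability at least $7/8$,

$$\|\mathsf E_g[pB]\|_{\rm op}\le C\sqrt{k+L}\,L^{d/2}=:1/t.$$

Suppose that this holds and that $G$ is regular, which happens with probability at least $1/4$. Applying (5) with $\phi=tp$, we obtain for small $\eta_1$

$$\bar v_{\mathcal C}(G)\ge t\,\mathsf E_g[p^21_{\mathcal E}]\ge t\big(\|p\|_2^2-\sqrt{\eta_1}\|p\|_4^2\big)\ge t\big(1-3^d\sqrt{\eta_1}\big)\|G\|^2\ge ctD .$$

For all other $G$ we have $\bar v_{\mathcal C}(G)\ge0$. □

A relaxation $\mathcal C$ of $(A^1)$ is convex, so it contains all rank-one tensors of norm at most one, and zero. Since $\mathsf E\|\Gamma\|^2=D$, Markov's inequality shows that $\sqrt{2D/\eta_1}\,\mathcal C$ is $\eta_1$-admissible. Together with (2) and (4), this proves the following.

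**Theorem 1** *Every relaxation of $(A^1)$ with block order $k$ and size $N$ has mean gap, and hence gap, at least*

$$c\,L^{-d/2}\sqrt{\frac{n_1\cdots n_{d-1}}{k+L}}.$$

*For $2\le k\le n_{d-1}+1$, there is a relaxation with block order $k$, size $2D$ and gap at most $2\sqrt{n_1\cdots n_{d-1}/k}$.*

At $k=n_{d-1}+1$ the lower bound matches the factor $\sqrt{n_1\cdots n_{d-2}}$ of [9, Theorem 2], up to powers of $L$, for all dimensions $n_1,\dots,n_d$.

### 3.2 Multi-linear functions of odd degree

Let $d=2r+1$ and $k\ge n^r$. To take a longer step $t$, we replace the density $tp$ by $tp+t^2q$ and choose $q$ so that the large part of $\mathsf E_g[pB]$ is absorbed into a square. The approach is inspired by pseudo-calibration [4]. Here, however, $B$ is arbitrary, and $q$ must omit some terms of $p^2$ for the error to be governed by $k$.

We first replace $B$ by a polynomial square. Approximations of this kind originate in [16], and a related theorem for a truncated noise kernel appears in [21]. We claim no novelty for the version below, and include a proof for completeness. Let

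$$T_sh(g)=\mathsf E_z\,h\big(e^{-s}g+\sqrt{1-e^{-2s}}\,z\big),$$

with $z$ standard Gaussian, be the Ornstein–Uhlenbeck semigroup. It is self-adjoint and multiplies the Hermite component of degree $i$ by $e^{-si}$.

**Lemma 3** *Let $A(g)$ be a measurable matrix function of order $k$ with $0\preceq A\preceq I$, and let $J\ge1$ be an integer. There is a rectangular matrix polynomial $R$ of degree at most $J^2$ such that, for every polynomial $\phi$ of degree at most $2d$,*

$$\big\|\mathsf E_g[(T_1\phi)A]-\mathsf E_g[\phi R^{\rm T}R]\big\|_{\rm op}\le Cke^{-J/2}\|\phi\|_2 .$$

*Proof* Put $s=1/J$, $\ell=J^2$, $A_0=A$, and

$$V_i=T_s(A_i^{1/2}),\qquad A_{i+1}=T_sA_i-V_i^2.$$

Each $A_{i+1}$ is a matrix variance. If $0\preceq A_i\preceq4^{-i}I$, then

$$0\preceq A_{i+1}\preceq T_s\big((A_i^{1/2}-2^{-i-1}I)^2\big)\preceq4^{-i-1}I.$$

So the recursion is well defined, and it telescopes to

$$T_1A=\sum_{i=0}^{J-1}T_{(J-1-i)s}(V_i^2)+A_J.$$

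Let $U_i$ be the Hermite truncation of $V_i$ to degree $\ell$. Then $\|U_i\|_2\le\sqrt k$ and $\|V_i-U_i\|_2\le e^{-J}\sqrt k$. The function $\sum_iT_{(J-1-i)s}(U_i^2)$ is a sum of averages of squares of symmetric matrix polynomials of degree at most $\ell$. It therefore has a positive semidefinite Gram matrix, and equals $R^{\rm T}R$ for some $R$ of degree at most $\ell$.

For $\psi=T_{(J-1-i)s}\phi$, Hölder's inequality and (1) give

$$\|\psi U_i\|_2\le\|\psi\|_{4\ell+2}\|U_i\|_{2+1/\ell}\le2(4\ell+1)^d\sqrt k\,\|\phi\|_2 .$$

Also $\|\psi V_i\|_2\le\sqrt k\|\phi\|_2$. Since $V_i^2-U_i^2=V_i(V_i-U_i)+(V_i-U_i)U_i$, the total error is at most

$$\big(3Jk(4J^2+1)^de^{-J}+4^{-J}\big)\|\phi\|_2\le Cke^{-J/2}\|\phi\|_2.\qquad\square$$

Next we define $q$. For $H\subseteq[d]$, let

$$q_H=\sum_{\alpha,\beta\in[n]^d}(G_\alpha G_\beta-\delta_{\alpha\beta})\prod_{j\in H}\delta_{\alpha_j\beta_j}\prod_{j\notin H}\big(g^j_{\alpha_j}g^j_{\beta_j}-\delta_{\alpha_j\beta_j}\big),\qquad q=\sum_{|H|\le r}q_H.$$

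The $q_H$ are even in $g$ and mutually orthogonal. Their sum over all $H$ is $p^2-\|\Gamma\|^2$. Hence

$$\mathsf E_gq=\mathsf E_g[pq]=0,\qquad\|q\|_2\le3^d(\|G\|^2+D).\tag{6}$$

We regard $p$ and $q$ as multiplication operators on polynomials, acting coordinatewise on vector polynomials. Let $a^j_i=\partial/\partial g^j_i$. Its adjoint is $a_i^{j*}=g_i^j-a_i^j$. Operators of different modes commute, and within one mode

$$a_ia_{i'}^*=a_{i'}^*a_i+\delta_{ii'},\qquad g_ig_{i'}-\delta_{ii'}=a_i^*a_{i'}^*+a_i^*a_{i'}+a_{i'}^*a_i+a_ia_{i'}.\tag{7}$$

If $h$ has degree at most $\ell$ in $g^j$, its Hermite expansion shows that

$$\sum_i\|a^j_ih\|_2^2\le\ell\|h\|_2^2,\qquad\sum_i\|a^{j*}_ih\|_2^2\le(n+\ell)\|h\|_2^2.\tag{8}$$

Write $a_{\alpha_S}=\prod_{j\in S}a^j_{\alpha_j}$. Because $d$ is odd, exactly one of $S$ and $S^c$ has more than $r$ elements. Therefore

$$p=X+X^*,\qquad X=\sum_{|S|>r}\sum_\alpha G_\alpha\,a^*_{\alpha_S}a_{\alpha_{S^c}}.$$

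Consider triples $\omega=(H,S,S')$ with $|H|\le r$ and $S,S'\subseteq H^c$. Put $\bar S=H^c\setminus S$, $\bar S'=H^c\setminus S'$, and

$$\Lambda^\omega_{\alpha\beta}=\delta_{\alpha_H\beta_H}\,a^*_{\alpha_S}a^*_{\beta_{\bar S'}}a_{\alpha_{\bar S}}a_{\beta_{S'}},\qquad Y^\omega=\sum_{\alpha,\beta}(G_\alpha G_\beta-\delta_{\alpha\beta})\Lambda^\omega_{\alpha\beta}.$$

The second identity in (7) gives $q=\sum_\omega Y^\omega$. We also have

$$\Lambda^{(H,S,S')}_{\alpha\beta}=\Lambda^{(H,\bar S',\bar S)}_{\beta\alpha}.\tag{9}$$

Say that $\omega$ has *type I* if $|S|,|S'|>r$, *type II* if $|\bar S|,|\bar S'|>r$, and *type III* otherwise. Types I and II are disjoint, since $|S|+|\bar S|\le2r+1$.

By the first identity in (7),

$$a_{\alpha_{S^c}}a^*_{\beta_{S'^c}}=\sum_{H\subseteq S^c\cap S'^c}\delta_{\alpha_H\beta_H}\,a^*_{\beta_{S'^c\setminus H}}a_{\alpha_{S^c\setminus H}}.$$

When $|S|>r$, every $H$ in this sum has at most $r$ elements. Expanding $XX^*$ thus shows that the terms $Y^\omega$ of type I add up to $XX^*-\mathsf E_G[XX^*]$. By (9), so do those of type II. We have obtained the key identity

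$$q=2XX^*+\Delta,\qquad\Delta=-2\,\mathsf E_G[XX^*]+\sum_{\omega\text{ of type III}}Y^\omega.\tag{10}$$

The remainder $\Delta$ is small on every block of order $k$.

**Lemma 4** *Let $k\ge n^r$ and $\ell\ge1$. Let $R$ be a direct sum of matrix polynomials of degree at most $\ell$, each with at most $k$ columns and with at most $N$ columns in all. Assume that $R$ does not depend on $G$ and that $\mathsf E_g[R^{\rm T}R]\preceq3I$. For an operator $O$ on polynomials, define the matrix $[O]$ by $u^{\rm T}[O]w=\langle Ru,ORw\rangle_{L^2}$. Then*

$$\mathsf E_G\|[\Delta]\|_{\rm op}\le CL\ell^d\sqrt{kn^r}.$$

*Proof* For a unit vector $u$, (8) gives

$$\mathsf E_G\|X^*Ru\|_2^2\le3\cdot2^d\sum_{|S|>r}(n+\ell)^{d-|S|}\ell^{|S|}\le Cn^r\ell^d.$$

As $n^r\le\sqrt{kn^r}$, this bounds the first term of $\Delta$.

Now fix $\omega$ of type III. The matrices $M_{\alpha\beta}=[\Lambda^\omega_{\alpha\beta}]$ are block-diagonal. We check the hypothesis of Lemma 1, with $\sigma=3\ell^d\sqrt{kn^r}$, on a single block. So assume that $R$ has at most $k$ columns, and note that

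$$u^{\rm T}M_{\alpha\beta}w=\delta_{\alpha_H\beta_H}\big\langle a_{\alpha_S}a_{\beta_{\bar S'}}Ru,\ a_{\alpha_{\bar S}}a_{\beta_{S'}}Rw\big\rangle.$$

The two arguments of this inner product involve disjoint summation indices. For unit vectors $u,w$, Cauchy–Schwarz and (8) therefore give

$$\sum_{\alpha,\beta}(u^{\rm T}M_{\alpha\beta}w)^2\le9n^{|H|}\ell^{2d}.$$

Letting $u$ or $w$ run over an orthonormal basis bounds the first two quantities in Lemma 1 by $\sigma$.

For the third, regard $a_{\alpha_S}R$ as a linear map into $L^2$. We claim that

$$\sum_{\alpha_S}\|a_{\alpha_S}R\|_{\rm op}^2\le3\ell^{|S|}\kappa_S,\qquad\kappa_S=\min\{k,n^{|S|}\}.\tag{11}$$

Indeed, by (8), each of the $n^{|S|}$ terms is at most $3\ell^{|S|}$, and the squared Hilbert–Schmidt norms sum to at most $3k\ell^{|S|}$.

Given families $u_\alpha,w_\beta$ as in Lemma 1, put

$$h_{\alpha_H\alpha_{\bar S}}=\sum_{\alpha_S}a_{\alpha_S}Ru_\alpha,\qquad h'_{\beta_H\beta_{\bar S'}}=\sum_{\beta_{S'}}a_{\beta_{S'}}Rw_\beta.$$

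By Cauchy–Schwarz and (11), $\sum\|h\|_2^2\le3\ell^{|S|}\kappa_S$ and $\sum\|h'\|_2^2\le3\ell^{|S'|}\kappa_{S'}$. Using (8) once more,

$$
\begin{aligned}
\sum_{\alpha,\beta}u_\alpha^{\rm T}M_{\alpha\beta}w_\beta
&=\sum_{\alpha_H,\alpha_{\bar S},\beta_{\bar S'}}\big\langle a_{\beta_{\bar S'}}h_{\alpha_H\alpha_{\bar S}},\ a_{\alpha_{\bar S}}h'_{\alpha_H\beta_{\bar S'}}\big\rangle\\
&\le\Big(\ell^{|\bar S'|}\sum\|h\|_2^2\Big)^{1/2}\Big(\ell^{|\bar S|}\sum\|h'\|_2^2\Big)^{1/2}\le3\ell^d\sqrt{\kappa_S\kappa_{S'}}.
\end{aligned}
$$

This is at most $\sigma$ because $\omega$ is not of type I. By (9), the fourth quantity is at most $3\ell^d\sqrt{\kappa_{\bar S}\kappa_{\bar S'}}$, which is at most $\sigma$ because $\omega$ is not of type II. Now apply Lemma 1 and sum over the at most $5^d$ triples. □

**Proposition 2** *Let $d=2r+1$ and $k\ge n^r$. There is $\eta_2>0$, depending only on $d$, such that every $\eta_2D^{-2}$-admissible set satisfies*

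$$\mathsf E\,\bar v_{\mathcal C}(G)\ge cD\,(kn^r)^{-1/4}L^{-d-1/2}.$$

*Proof* Take $B,Z_0,\mathcal E$ from Lemma 2. For $0<t\le1$ put $\phi_0=tp+t^2q$. If $G$ is regular, (6) gives $\|\phi_0\|_2\le C_1tD$ for a constant $C_1\ge1$.

Apply Lemma 3 to each block of $B/(2N)$, with $J=\lceil CL\rceil$ and $C$ large, and rescale. We obtain a direct sum $R$ of degree at most $\ell=J^2$ such that

$$\big\|\mathsf E_g[(T_1\psi)B]-[\psi]\big\|_{\rm op}\le\frac{\|\psi\|_2}{4C_1D}\qquad(\deg\psi\le2d).\tag{12}$$

The choice $\psi=1$ gives $\mathsf E_g[R^{\rm T}R]\preceq3I$. By Lemma 4 and Markov's inequality, for

$$t=c\,(kn^r)^{-1/4}L^{-d-1/2}$$

with $c$ small, we have $t^2\|[\Delta]\|_{\rm op}\le1/4$ with probability at least $7/8$. Suppose that this holds and that $G$ is regular.

For a unit vector $u$ and $h=Ru$, identity (10) lets us complete the square:

$$u^{\rm T}[\phi_0]u=2t\langle h,X^*h\rangle+2t^2\|X^*h\|_2^2+t^2u^{\rm T}[\Delta]u\ge-\tfrac12\|h\|_2^2-\tfrac14\ge-\tfrac74 .$$

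By (12), the mean-zero function $\phi=\frac12T_1\phi_0$ satisfies $\mathsf E_g[\phi B]\succeq-I$. Since $T_1p=e^{-d}p$, it follows from (5), (6) and Hölder's inequality that

$$\bar v_{\mathcal C}(G)\ge\mathsf E_g[\phi p1_{\mathcal E}]\ge\tfrac12e^{-d}t\|G\|^2-\|\phi\|_2\|p\|_4(\eta_2D^{-2})^{1/4}\ge\big(\tfrac12e^{-d}c_0-C\eta_2^{1/4}\big)tD .$$

Choose $\eta_2$ small. The estimate holds with probability at least $1/4$, and $\bar v_{\mathcal C}\ge0$ always. □

We have $\operatorname{Prob}\{\|g^j\|^2>\lambda n\}\le2^{n/2}e^{-\lambda n/4}$. So for a large constant $\lambda$ and any relaxation $\mathcal C$ of $(A^1)$, the set $(\lambda n)^{d/2}\mathcal C$ is $\eta_2D^{-2}$-admissible. Define

$$\Phi(n,k)=\begin{cases}n^{3r/4}k^{-1/4}&\text{if $d$ is odd and }k\ge n^r,\\ n^{(d-1)/2}k^{-1/2}&\text{otherwise.}\end{cases}$$

Proposition 2, Theorem 1 and (2) now give our main lower bound.

**Theorem 2** *If all dimensions equal $n$, every relaxation of $(A^1)$ with block order $k$ and size $N$ has mean gap, and hence gap, at least $c\,\Phi(n,k)L^{-d-1/2}$.*

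### 3.3 Homogeneous polynomials

Let $n\ge d$, and choose disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size $n'=\lfloor n/d\rfloor$. Let $\Pi$ symmetrize a tensor and then restrict it to $I_1\times\cdots\times I_d$. Thus $\Pi(x^{\otimes d})=x_{I_1}\otimes\cdots\otimes x_{I_d}$.

If $\mathcal C$ is a relaxation of $(A^2)$, then $d^{d/2}\Pi\mathcal C$ is a relaxation of $(A^1)$ in dimension $n'$, with the same block order and size. The tensor $\Pi^*M$ is super-symmetric and satisfies

$$\bar v_{\mathcal C}(\Pi^*M)=\bar v_{\Pi\mathcal C}(M),\qquad v(\Pi^*M)\le v(M).$$

Since $\Phi(n',k)\ge c\,\Phi(n,k)$, the bound of Theorem 2 carries over.

Conversely, the polarization identity [9, Lemma 1] shows that, on any symmetric convex body $K$,

$$\max_{x^1,\dots,x^d\in K}|F(x^1,\dots,x^d)|\le\frac{d^d}{d!}\max_{x\in K}|f(x)|.\tag{13}$$

So Relaxation 1 also serves for $(A^2)$, and we have the following.

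**Theorem 3** *For $n\ge d$, every relaxation of $(A^2)$ with block order $k$ and size $N$ has gap at least $c\,\Phi(n,k)L^{-d-1/2}$. There is a relaxation with block order $n+1$, size $2n^d$ and gap at most $Cn^{(d-2)/2}$.*

For even $d$, the guarantees of [9] are relative to the range $v_{\max}-v_{\min}$ of $f$. The forms $\Pi^*M$ vanish at a feasible point, so $v_{\min}\le0$. Hence $(\bar v_{\mathcal C}-v_{\min})/(v_{\max}-v_{\min})\ge\bar v_{\mathcal C}/(2v)$ for these forms. Our lower bounds, here and in Sect. 4, therefore also hold for the relative gap.

## 4 Lower bounds with quadratic constraints

One might hope that some feasible regions, such as boxes, admit much better relaxations than the ball. The semidefinite program that He, Li and Zhang use for rounding shows that the lower bounds persist for every region.

By [9, Lemma 2], there are $U\succ0$ and $t_i\ge0$ with

$$\operatorname{tr}(UQ_i)\le1,\qquad\sum_it_iQ_i\succeq U^{-1},\qquad\sum_it_i=n.$$

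A linear change of variables preserves gaps, block orders and sizes, so we may take $U=I$ for each region. Then $\operatorname{tr}Q_i\le1$, and Jensen's inequality gives $\mathsf E\exp(z^{\rm T}Q_iz/4)\le\sqrt2$ for a standard Gaussian $z\in\mathbb R^n$. Consequently

$$K\subseteq\{x:\|x\|\le\sqrt n\},\qquad\operatorname{Prob}\{z\notin\mu K\}\le\sqrt2\,m\,e^{-\mu^2/4}\quad(\mu>0).\tag{14}$$

**Theorem 4** *Let $n\ge d$. For every choice of the constraints, every relaxation of $(B^1)$ or $(B^2)$ with block order $k$ and size $N$ has gap at least $c\,\Phi(n,k)L^{-2d}$.*

*Proof* Take $\mu=C\sqrt L$ with $C$ large. For $(B^1)$, (14) shows that $\mu^d\mathcal C$ is $\min\{\eta_1,\eta_2D^{-2}\}$-admissible. Propositions 1 and 2 give

$$\mathsf E\,\bar v_{\mathcal C}(G)\ge c\,\mu^{-d}n^{(d+1)/2}\Phi(n,k)L^{-d-1/2}.$$

On the other hand, (2) and (14) give $\mathsf E\,v(G)\le Cn^{(d+1)/2}$. Dividing proves the claim.

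For $(B^2)$, the vectors $z_{I_1},\dots,z_{I_d}$ are independent standard Gaussians. So the same argument applies to $\mu^d\Pi\mathcal C$ in dimension $n'$, with objective $\Pi^*G$. □

The relaxation used for $(B^1)$ in [9] has blocks larger than $O(n)$. To match Theorem 4 with blocks of order $2n$, we adapt the covering method of [8,19].

Take $\mu=C\sqrt{\log(2m)}$ so that the probability in (14) is at most $1/12$. By Cauchy–Schwarz, $\mathsf E[zz^{\rm T}1_{z\in\mu K_j}]\succeq I/2$. Carathéodory's theorem then gives a set $\Xi_j\subseteq K_j$ of at most $n^2+1$ points with

$$\max_{\xi\in\Xi_j}|w^{\rm T}\xi|\ge\frac{\|w\|}{\sqrt2\,\mu}\quad\text{for all }w.$$

By (14), $K_j\subseteq\theta\operatorname{conv}(\pm\Xi_j)$ with $\theta=\mu\sqrt{2n}$. Let $Q^j_i$ be the matrices defining $K_j$, and let $\xi$ range over $\Xi_1\times\cdots\times\Xi_{d-2}$.

**Relaxation 2** Take all tensors $Z=\theta^{d-2}\sum_\xi\xi^1\otimes\cdots\otimes\xi^{d-2}\otimes Z_\xi$ such that, for all $\xi$ and $i$,

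$$\begin{bmatrix}U_\xi&Z_\xi\\Z_\xi^{\rm T}&V_\xi\end{bmatrix}\succeq0,\qquad\operatorname{tr}(Q_i^{d-1}U_\xi)\le\tau_\xi,\qquad\operatorname{tr}(Q_i^dV_\xi)\le\tau_\xi,\qquad\sum_\xi\tau_\xi=1.$$

**Theorem 5** *For every choice of the constraints, $(B^1)$ and $(B^2)$ have relaxations with block order $2n$, size polynomial in $n$ and $m$, and gap at most $Cn^{(d-2)/2}\log^{d/2}(2m)$.*

*Proof* For a feasible solution of $(B^1)$, write

$$x^1\otimes\cdots\otimes x^{d-2}=\theta^{d-2}\sum_\xi\lambda_\xi\,\xi^1\otimes\cdots\otimes\xi^{d-2},\qquad\sum_\xi|\lambda_\xi|\le1.$$

Take $Z_\xi=\lambda_\xi x^{d-1}(x^d)^{\rm T}$, $U_\xi=|\lambda_\xi|x^{d-1}(x^{d-1})^{\rm T}$, $V_\xi=|\lambda_\xi|x^d(x^d)^{\rm T}$, and any $\tau_\xi\ge|\lambda_\xi|$ summing to one. This shows that Relaxation 2 is a relaxation.

Its value is $\theta^{d-2}$ times the largest, over $\xi$, of the standard semidefinite bounds for maximizing $F(\xi^1,\dots,\xi^{d-2},\cdot,\cdot)$ on $K_{d-1}\times K_d$. By Nemirovski, Roos and Terlaky [17], this bound for a quadratic form over $2m$ co-centered ellipsoids is at most $C\log(2m)$ times the maximum. That maximum is at most $v(M)$. The claim for $(B^2)$ follows from (13). □

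## 5 Randomly generated tensors

The numerical tests of [9, Sect. 5.1.1] use Gaussian tensors. On these instances Theorem 2 is sharp, up to logarithms, on both branches of $\Phi$.

**Theorem 6** *Let all dimensions equal $n\ge2$, and let $2\le k\le n^{\lceil d/2\rceil}+1$. Then $(A^1)$ has a relaxation with block order $k$, size $2n^d$ and mean gap at most $C\,\Phi(n,k)\sqrt{\log n}$.*

*Proof* Suppose first that $k\le n^r+1$. Use Relaxation 1 with $r$ modes indexing the rows and $s\le4n^r/k$ groups. A Gaussian $n^r\times n^{d-r}$ matrix has expected operator norm at most $2n^{(d-r)/2}$. So (3) gives $\mathsf E\,\bar v_{\mathcal C}(G)\le4n^{d/2}k^{-1/2}$, and the claim follows from (2).

Otherwise $d=2r+1$. We apply the partial transposition used by Hopkins, Shi and Steurer [11] to each group separately. Put $b=\lfloor(k-1)/n^r\rfloor$, so that $k/(4n^r)\le b\le n$. Index the rows by $r+1$ modes, written as pairs $(i,j)\in[n^r]\times[n]$. Use $s\le2n/b$ groups of the form $I=[n^r]\times I'$ with $|I'|\le b$.

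Define $W^\sharp_{(i,j),(i',j')}=W_{(i,j'),(i',j)}$, and add the equations $W_I=W_I^\sharp$ to Relaxation 1. They hold for the matrices $u_Iu_I^{\rm T}$ that come from rank-one tensors. Now $\langle W_I,G_IG_I^{\rm T}\rangle=\langle W_I,(G_IG_I^{\rm T})^\sharp\rangle$, so (3) gives

$$\bar v_{\mathcal C}(G)^2\le s\max_I\big\|(G_IG_I^{\rm T})^\sharp\big\|_{\rm op}.$$

The matrix $(G_IG_I^{\rm T})^\sharp$ has entries $\sum_eG_{ij'e}G_{i'je}$, where $e\in[n^r]$, and its mean is $n^r$ times the identity. In the notation of Lemma 1, its nonzero coefficients are the matrix units at position $((i,j),(i',j'))$, for $\alpha=(i,j',e)$ and $\beta=(i',j,e)$.

Each row and each column contains at most $n^{2r}b$ of these units, so the first two quantities in Lemma 1 are at most $n^r\sqrt b$. The last two are

$$\sum_{e,j,j'}\Big(\sum_iu_{ij'e}(i,j)\Big)\Big(\sum_{i'}w_{i'je}(i',j')\Big)\le n^r,$$

$$\sum_{e,i,i'}\Big(\sum_ju_{i'je}(i,j)\Big)\Big(\sum_{j'}w_{ij'e}(i',j')\Big)\le b,$$

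both by Cauchy–Schwarz. Lemma 1, applied to the direct sum over the groups, yields

$$\mathsf E\,\bar v_{\mathcal C}(G)\le C\big(s\,n^r\sqrt b\,\log n\big)^{1/2}\le Cn^{(r+1)/2}b^{-1/4}\sqrt{\log n}\le C\sqrt n\,\Phi(n,k)\sqrt{\log n}.$$

Now use (2). □

For $d=4$, He, Li and Zhang compared two upper bounds, obtained from eigenvalue problems of orders $n$ and $n^2$. At $n=70$ they reported bounds of about $594$ and $140$, with running times of about $2$ and $9860$ seconds [9, Tables 2 and 3]. Both bounds are instances of Relaxation 1 with a single group, and their mean gaps have orders $n$ and $\sqrt n$. By Theorem 2, each is optimal for its block order among polynomial-size relaxations, up to logarithms. In particular, polynomially many blocks of order $n$ cannot reproduce the better bound.

We close with the limits of these results. They concern relaxations whose constraints are independent of the objective, and do not assert hardness for arbitrary algorithms. The powers of $L$ have not been optimized. For blocks of superlinear order we have matched the lower bounds only on Gaussian tensors, and we do not determine the smallest worst-case gap in that range.

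## References

1. Ahmadi, A.A., Majumdar, A.: DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. SIAM J. Appl. Algebra Geom. **3** (2019)
2. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3** (2019)
3. Bandeira, A.S., Lucca, K., Nizić-Nikolac, P., van Handel, R.: Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468
4. Barak, B., Hopkins, S.B., Kelner, J., Kothari, P.K., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. In: FOCS (2016)
5. Bhattiprolu, V., Guruswami, V., Lee, E.: Sum-of-squares certificates for maxima of random tensors on the sphere. In: APPROX/RANDOM (2017)
6. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153** (2015)
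7. Fawzi, H.: On polyhedral approximations of the positive semidefinite cone. Math. Oper. Res. **46** (2021)
8. He, S., Hu, H., Jiang, B., Li, Z.: Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219
9. He, S., Li, Z., Zhang, S.: Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. Math. Program. **125**, 353–383 (2010)
10. Hopkins, S.B., Kothari, P.K., Potechin, A., Raghavendra, P., Schramm, T., Steurer, D.: The power of sum-of-squares for detecting hidden structures. In: FOCS (2017)
11. Hopkins, S.B., Shi, J., Steurer, D.: Tensor principal component analysis via sum-of-squares proofs. In: COLT (2015)
12. Hsieh, J.-T., Kothari, P.K., Pesenti, L., Trevisan, L.: New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393
13. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
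14. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. **12** (1960)
15. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300
16. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)
17. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
18. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
19. So, A.M.-C.: Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. Math. Program. **129** (2011)
20. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080
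21. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578
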